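# $k$-Submodular Interdiction with Few Scenarios: Bounds for Risk-Neutral, Robust, and Risk-Receptive Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Bansal solve $k$-submodular interdiction problems under uncertainty by a decomposition method that calls the defender's problem once per scenario in every iteration. We ask how many scenarios must be kept to preserve the value of every attack within relative error $\epsilon$. Let $K$ be the attacker's total budget. For a risk-neutral attacker, a reweighted subset of $O(K/\epsilon^2)$ scenarios always suffices, regardless of the ground-set size $n$, the number of types $k$, and the defender's budgets. This is optimal up to a constant factor when $\epsilon$ is small and $K\ge C\log(1/\epsilon)$, even if only the success of attacks is uncertain. The same order suffices for robust and risk-receptive attackers over a fixed two-sided likelihood-ratio band. For general ambiguity sets, the two risk attitudes separate. For small $\epsilon$, a robust attacker needs $(1/\epsilon)^{\Theta(K)}$ scenarios in the worst case, however large $n$ is, while a risk-receptive attacker can need $\binom nK$. The upper bounds are existence results.

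# 1 Introduction

Submodular functions measure the quality of a set of features or sensors, and $k$-submodular functions do the same when each chosen element also receives one of $k$ types. In the $k$-Submodular Interdiction Problem ($k$-SIP) of Park and Bansal [1], an attacker blocks some type–element pairs, after which a defender maximizes such a function. The data and the success of the attacks vary over a finite set of scenarios. The attacker may be risk-neutral, distributionally robust (DRO), or distributionally risk-receptive (DRR).

Each iteration of the exact method in [1] solves one $k$-submodular maximization problem per scenario. A direct way to improve it is to discard scenarios and reweight the rest. Relative error is the appropriate measure, because a good attack may leave the defender a tiny fraction of the unattacked value. Ordinary sampling gives no uniform guarantee on relative error, since one rare scenario can carry all of that remaining value.

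In this paper, we determine how far such a reduction can go. The answer depends strongly on the attacker's attitude to risk.

## 1.1 Contributions and Organization of the Paper

Table 1 summarizes the results. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

| Attacker | Scenarios that always suffice | Scenarios that can be necessary |
|---|---|---|
| Risk-neutral | $CK/\epsilon^2$ | $cK/\epsilon^2$, for $\epsilon\le c$ and $K\ge C\log(1/\epsilon)$ |
| DRO | $(C/\epsilon)^{K+3}$ | $(c/\epsilon)^{K/2}$, for $\epsilon\le c$ |
| DRR | $CK\epsilon^{-2}\sum_{i\le K}\binom{kn}{i}$ | $\binom nK$, already for $k=1$ |

**Table 1**: Number of scenarios needed for relative error $\epsilon$. The last two rows allow arbitrary compact ambiguity sets.

The first row is the main result. Its upper bound has no logarithmic factor and no dependence on $n$. The key step uses an optimal attack to split every scenario's value function into two parts. One part is a seminorm in $K+2$ variables. The other may depend on the whole ground set, but its total size is at most the optimal value, and its covering numbers are those of an $O(K)$-dimensional set. We do not claim an efficient algorithm for finding the reduction.

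Section 2 reviews related work, and Section 3 gives the formulations. Section 4 states the theorems and proves the upper bounds. Section 5 constructs the lower-bound instances, and Section 6 concludes.

# 2 Literature Review

## 2.1 Interdiction and Scenario Reduction

Tanınmış and Sinnl [2] derived cuts for deterministic submodular interdiction. Park and Bansal [1] extended them to $k$ types and to distributional ambiguity. Lemma 6 below restates these cuts.

Scenario reduction by probability metrics was developed in [3], and sampling was applied to network interdiction in [4]. For values in $[0,1]$, the standard sample average bound [5] gives *additive* error $\epsilon$ with $O(K\log(2kn)/\epsilon^2)$ samples.

## 2.2 Sparsification of Sums

Sparsifiers for sums of submodular functions were studied in [6, 7], and Bao et al. [8] recently obtained nearly optimal ones with and without a cardinality constraint. These results do not apply directly, because the defender's optimal value need not be submodular in the set of available pairs.

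Jambulapati et al. [9] sparsified sums of norms on $\mathbb R^d$ to $d\epsilon^{-2}\operatorname{polylog}(d/\epsilon)$ terms. Reis and Rothvoss [10] obtained a size linear in $d$ for $\ell_1$ sums. Applied directly to $k$-SIP, a theorem on norms has $d=kn+1$, so even an optimal one would keep order $kn/\epsilon^2$ scenarios.

## 2.3 Origins of the Techniques

Lemma 9 adapts the volume method of [10] and the symmetrization idea of Milman and Pajor [11]. We claim no novelty for sparsification in a fixed dimension. We give a proof because we need the volume estimate itself. Lemma 10 is a version of the partial coloring arguments of [12, 13].

Random supersets of a fault set, as in Lemma 7, are familiar from fault-tolerant spanners [14]. The proof of Theorem 4(a) uses sample compression [15]. The instance for Theorem 2 embeds a random sign matrix, as in Klein and Young [16], in a matroid of the kind used by Balcan and Harvey [17].

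# 3 $k$-SIPs and Their Reductions: Formulations

Let $N=\{1,\dots,n\}$ and $E=\{1,\dots,k\}\times N$. An *assignment* is a subset of $E$ containing at most one pair $(q,i)$ for each $i\in N$. For $w\in\mathbb R^E$, write $w(X)=\sum_{e\in X}w_e$.

**Definition 1** ($k$-Submodular Function). A function $f$ on assignments is $k$-submodular if $f(S)+f(T)\ge f(S\cap T)+f(S\sqcup T)$. Here $S\sqcup T$ is $S\cup T$ with both pairs deleted at every element that receives two different types.

In particular, $f$ is submodular on the subsets of any one assignment.

Each scenario $\omega$ in a finite set $\Omega$ specifies a $k$-submodular function $f^\omega$ with $f^\omega(\emptyset)\ge0$, and a vector $\xi^\omega\in\{0,1\}^n$ of attack successes. Monotonicity is not required. Given defender budgets $D_q\ge0$, define for every $X\subseteq E$
$$Q_\omega(X)=\max f^\omega(S).$$
The maximum is over assignments $S$ that have at most $D_q$ pairs of each type $q$ and contain no pair $(q,i)\in X$ with $\xi_i^\omega=1$.

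For a distribution $P$ and a nonempty compact ambiguity set $\mathfrak P$, the risk-neutral, DRO, and DRR attackers minimize, respectively,
$$\Phi_N(X)=\mathbb E_P[Q_\omega(X)],\qquad \Phi_A(X)=\max_{P\in\mathfrak P}\mathbb E_P[Q_\omega(X)],\qquad \Phi_R(X)=\min_{P\in\mathfrak P}\mathbb E_P[Q_\omega(X)].$$

In [1], the attacker blocks at most $A_q$ pairs of type $q$ and at most $B_i$ pairs at element $i$. Put $K=\sum_qA_q\ge1$ and $\mathcal X_K=\{X\subseteq E:|X|\le K\}$. Every feasible attack belongs to $\mathcal X_K$. Our lower bounds use $k=1$ and $B_i=1$, in which case $\mathcal X_K$ is exactly the feasible set.

**Definition 2** ($\epsilon$-Reduction). Let $0<\epsilon\le1/2$. An $\epsilon$-reduction of size $s$ keeps $s$ scenarios. It replaces $P$ by any distribution on them, or $\mathfrak P$ by any nonempty compact set of distributions on them, so that the new objective $\Phi'$ satisfies
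$$|\Phi'(X)-\Phi(X)|\le\epsilon\,\Phi(X)\qquad\text{for all }X\in\mathcal X_K.$$

An optimal attack for the reduced problem is then within a factor $(1+\epsilon)/(1-\epsilon)$ of optimal for the original problem.

**Definition 3** (Bands and Rich Sets). For a reference distribution $P$, the *band* $\mathfrak P_{\alpha,\Lambda}(P)$ consists of the distributions $\tilde P$ with $\alpha P\le\tilde P\le\Lambda P$. An ambiguity set is *$\theta$-rich* if it contains $(1-\theta)P+\theta\mathbf 1_\omega$ for every $\omega$, where $\mathbf 1_\omega$ is the point mass at $\omega$.

**Remark 1.** A Wasserstein ball is $\theta$-rich if its radius is at least $\theta$ times the diameter of $\Omega$. The moment matching set of [1] with tolerance $\theta$ is $\theta$-rich if each moment function lies between zero and twice its reference mean. The indicators $\xi_i$ have this property in the instances of Theorems 4(b) and 5(b), under the uniform reference distribution.

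# 4 Reduction Methodologies: Bounds and Procedure

## 4.1 Bounds on the Number of Scenarios

For $t\ge0$, let
$$F_P(X,t)=\mathbb E_P\big[\max\{Q_\omega(X),t\}\big].$$
Thus $F_P(X,0)=\Phi_N(X)$. The parameter $t$ lets us treat bands as well.

**Theorem 1.** *For every instance, distribution $P$, and $\epsilon\in(0,1/2]$, there is a distribution $P'$ on at most $CK/\epsilon^2$ scenarios such that*
$$|F_{P'}(X,t)-F_P(X,t)|\le\epsilon F_P(X,t)\qquad\text{for all }X\in\mathcal X_K,\ t\ge0.$$
*In particular, $\Phi_N$ has an $\epsilon$-reduction of this size.*

**Theorem 2.** *If $0<\epsilon\le c$ and $K\ge C\log(1/\epsilon)$, there is an instance in which every $\epsilon$-reduction of $\Phi_N$ has size at least $cK/\epsilon^2$. It has $k=1$ and the same matroid rank function in every scenario.*

**Theorem 3.** *Let $\Lambda>1$ and $\mathfrak P=\mathfrak P_{\alpha,\Lambda}(P)$. For $\alpha\in\{0,1/\Lambda\}$, the objective $\Phi_A$ has an $\epsilon$-reduction of size at most $C\Lambda^2K/\epsilon^2$. For $\alpha=1/\Lambda$, the objective $\Phi_R$ has one of size at most $C\Lambda^4K/\epsilon^2$.*

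**Theorem 4.** *(a) For every ambiguity set, $\Phi_A$ has an $\epsilon$-reduction of size at most $(C/\epsilon)^{K+3}$.*

*(b) For every $K$, $\theta\in(0,1]$, and $0<\epsilon\le\theta^2/22$, there is an instance with $k=1$ and $f^\omega(S)=|S|$ such that, for every $\theta$-rich set, each $\epsilon$-reduction of $\Phi_A$ has size at least $(\theta^2/(22\epsilon))^{\theta K/2}$.*

**Theorem 5.** *(a) For every ambiguity set, $\Phi_R$ has an $\epsilon$-reduction of size at most $CK\epsilon^{-2}|\mathcal X_K|$.*

*(b) For all $n\ge K$, there is an instance with $k=1$ such that, for every $\theta$-rich set and $\epsilon\le\theta$, each $\epsilon$-reduction of $\Phi_R$ has size at least $\binom nK$.*

*(c) If $1<\Lambda\le\binom nK$, the same lower bound holds for some instance with $k=1$ and $\mathfrak P=\mathfrak P_{0,\Lambda}(P)$, for every $\epsilon\le1/2$.*

Theorems 3 and 5(c) show that, on the same instance and ambiguity set, a robust attacker may need only $O(K/\epsilon^2)$ scenarios while a risk-receptive one needs $\binom nK$.

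## 4.2 Reduction Procedure

Suppose that $P$ has positive probabilities $p_1,\dots,p_m$. Let $X^*$ minimize $F_P(X,0)$ over $\mathcal X_K$, let $v$ be the minimum, and put $Z=E\setminus X^*$. Split the contribution of scenario $j$ into a *core* and a *remainder*:
$$H_j(X,t)=p_j\max\{Q_j(X\cup Z),t\},\qquad \Delta_j(X,t)=p_j\max\{Q_j(X),t\}-H_j(X,t).$$
The core is the contribution when all pairs outside $X^*$ are attacked as well.

**Algorithm 1** (Reduction of $P$). While $m>C_0K/\epsilon^2$, for a large absolute constant $C_0$:

1. Form $X^*$, $H_j$, and $\Delta_j$ for the current distribution $P$.
2. Choose $y\in[-1,1]^m$ with at least $m/8$ entries equal to $-1$, such that for all $X\in\mathcal X_K$ and $t\ge0$,
$$\Big|\sum_jy_jH_j(X,t)\Big|+\Big|\sum_jy_j\Delta_j(X,t)\Big|\le C\sqrt{K/m}\;F_P(X,t).\tag{1}$$
3. Replace $p_j$ by $(1+y_j)p_j$, delete the zero weights, and normalize.

The main task is to show that the vector in Step 2 exists.

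## 4.3 Proofs of the Upper Bounds

Call $\Psi:2^E\to\mathbb R$ *regular* if, for every $Y\subseteq E$, there are $a\ge0$ and $w\in\mathbb R_+^E$ such that
$$w(Y)=0,\qquad \Psi(Y)=a+w(E),\qquad \Psi(X)\ge a+w(E\setminus X)\quad\text{for all }X\subseteq E.\tag{2}$$
We call $(a,w)$ a *cut at $Y$*.

Regular functions are nonnegative and nonincreasing. Regularity is preserved by nonnegative combinations, by attained pointwise maxima, and by passing to $X\mapsto\Psi(X\cup Z)$. For the last operation, use the cut at $Y\cup Z$.

**Lemma 6** ([1, 2]). *Each $Q_\omega$ is regular. Hence $\Phi_N$ and $\Phi_A$ are regular.*

*Proof.* Let $S$ be optimal against $Y$. Order its pairs, and let $\rho_e$ be the marginal gain of $e$ over its predecessors. Submodularity and optimality give $\rho_e\ge f^\omega(S)-f^\omega(S\setminus\{e\})\ge0$.

Put $w_e=\rho_e$ for $e=(q,i)\in S$ with $\xi_i^\omega=1$, and $w_e=0$ otherwise. Let $a$ be $f^\omega(\emptyset)$ plus the remaining gains. The first two conditions of (2) follow.

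Against $X$, the defender can use $S$ with its successfully attacked pairs removed. By diminishing returns, this has value at least $a+w(E\setminus X)$. ∎

**Lemma 7.** *(a) Let $R$ contain each pair independently with probability $\gamma\in(0,1)$. For regular $\Psi$ and $X\in\mathcal X_K$,*
$$\Pr\big[X\subseteq R\text{ and }\Psi(R)\ge(1-2\gamma)\Psi(X)\big]\ge\gamma^K/2.$$

*(b) Let $\Psi_1,\dots,\Psi_m$ be regular, $\tau>0$, and $\eta\in(0,1]$. The vectors $(\Psi_j(X))_j$ with $X\in\mathcal X_K$ and $\sum_j\Psi_j(X)\le\tau$ can be covered by at most $2(4/\eta)^K$ balls of $\ell_1$-radius $\eta\tau$.*

*Proof.* (a) The event $X\subseteq R$ has probability at least $\gamma^K$. The cut at $X$ gives $\Psi(X)-\Psi(R)\le w(R)$. Since $w(X)=0$, the variable $w(R)$ is independent of that event, and its mean is at most $\gamma\Psi(X)$. Apply Markov's inequality.

(b) Apply (a) to $\sum_j\Psi_j$ with $\gamma=\eta/4$. Every $\Psi_j$ is nonincreasing, so on the event in (a), the vectors of $R$ and $X$ are within $\ell_1$-distance $\eta\tau/2$. Attacks whose vectors are more than $\eta\tau$ apart therefore have disjoint events. A maximal separated family has at most $2\gamma^{-K}$ members, and these provide the cover. ∎

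The next lemma controls the remainders.

**Lemma 8.** *Let $J\subseteq\{j:p_jQ_j(X^*)\le4v/m\}$, and let $y$ be uniform on $[-1,1]^J$. With probability at least $1/2$,*
$$\Big|\sum_{j\in J}y_j\Delta_j(X,t)\Big|\le C\sqrt{K/m}\;F_P(X,t)\qquad\text{for all }X\in\mathcal X_K,\ t\ge0.\tag{3}$$

*Proof.* Let $(a,w)$ be the cut of $Q_j$ at $X$. Then $Q_j(X\cup Z)\ge a+w(X^*)$ and $Q_j(X^*)\ge w(Z)$. These two lower bounds add up to $Q_j(X)$. Consequently,
$$0\le\Delta_j(X,t)\le p_jQ_j(X^*).\tag{4}$$
If $v=0$, all remainders vanish. Otherwise, scale so that $v=1$. Then $F_P(X,t)\ge1$ for all $X\in\mathcal X_K$.

For an integer $i\ge0$, put $\tau=2^{i+1}$. Let $T_i$ be the set of vectors $(\Delta_j(X,t))_{j\in J}$ with $2^i\le F_P(X,t)<\tau$. By (4), their entries lie in $[0,4/m]$ and sum to at most 1. Their Euclidean norms are thus at most $2/\sqrt m$.

Such a vector is a function of three arguments: $(p_jQ_j(X))_j$, $(p_jQ_j(X\cup Z))_j$, and $t\in[0,\tau]$. It is 1-Lipschitz in $\ell_1$ in each argument. Cover the first two by Lemma 7(b) and the third by a grid. This covers $T_i$ by at most
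$$4(4/\eta)^{2K}\lceil1/\eta\rceil\le(8/\eta)^{3K}$$
balls of $\ell_1$-radius $3\eta\tau$.

Since $\|u\|_2^2\le\|u\|_\infty\|u\|_1$, two members of $T_i$ in one ball are within Euclidean distance $\sqrt{24\eta\tau/m}$. For $0<s\le2$, the Euclidean covering number of $T_i$ at radius $s/\sqrt m$ is therefore at most $(192\tau/s^2)^{3K}$. Dudley's entropy bound [18] gives
$$\mathbb E\sup_{u\in T_i}|\langle y,u\rangle|\le\frac{C}{\sqrt m}\int_0^2\sqrt{3K\log(192\tau/s^2)}\,ds\le C\sqrt{\frac{K(i+1)}m}.$$
Multiply by $2^{-i}$, sum over $i$, and apply Markov's inequality. ∎

For the cores, we use the following classical facts [19]. Write $S_W$ for the surface area measure of a convex body $W\subset\mathbb R^r$, and $h_W$ for its support function.

- *Aleksandrov's lemma.* Let $g>0$ and $\varphi$ be continuous on the unit sphere, and let $W_s=\{x:\langle x,z\rangle\le g(z)+s\varphi(z)\text{ for all unit }z\}$. The derivative of $\operatorname{vol}W_s$ at $s=0$ is $\int\varphi\,dS_{W_0}$.
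- *Mixed volumes.* For compact convex $L$, the quantity $\frac1r\int h_L\,dS_W$ is nondecreasing in $W$ under inclusion. It is at least $(\operatorname{vol}W)^{1-1/r}(\operatorname{vol}L)^{1/r}$, with equality for $L=W$.
- *Brunn–Minkowski.* The volumes of parallel sections of a convex set form a log-concave function.

**Lemma 9.** *Let $\nu_1,\dots,\nu_m$ be seminorms on $\mathbb R^d$, where $m\ge d\ge1$, and put $\delta=\sqrt{d/m}$. There is an index set $J_0$ with $|J_0|\ge3m/4$ such that, for every nonempty $J\subseteq J_0$,*
$$\operatorname{vol}\Big\{y\in[-1,1]^J:\Big|\sum_{j\in J}y_j\nu_j(z)\Big|\le2\delta\sum_{j=1}^m\nu_j(z)\text{ for all }z\Big\}\ge e^{-14m}.$$

*Proof.* The claim is trivial if all $\nu_j$ vanish. Otherwise, factor out their common kernel, leaving dimension $1\le r\le d$. Let $L_j$ be the compact convex set with support function $\nu_j$, and put $L=\sum_jL_j$. For $u\in\mathbb R^m$, define
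$$G_u=\sum_ju_j\nu_j,\qquad W(u)=\{x:\langle x,z\rangle\le G_u(z)\text{ for all }z\},\qquad V(u)=\operatorname{vol}W(u).$$

*Step 1: Two properties of $V$.* Since $G_u$ is even, $V(u)>0$ exactly when $G_u>0$ on the unit sphere. On this region,
$$\partial V/\partial u_j=\int\nu_j\,dS_{W(u)}.$$
This derivative is nonnegative. It is nondecreasing in $u_j$, because $W(u)$ grows with $u_j$. As $u_j$ decreases to the boundary of the region, $W(u)$ stays bounded and lies in a slab whose width tends to zero. Hence $V$ tends to zero, and it remains zero afterwards. Thus $V$ is convex in each coordinate separately.

Put $\pi_j=(r\operatorname{vol}L)^{-1}\int\nu_j\,dS_L$. These numbers are nonnegative and sum to 1. Since $h_{W(u)}\le G_u$, the mixed volume inequality gives
$$V(u)\le\langle\pi,u\rangle^r\operatorname{vol}L\qquad\text{whenever }V(u)>0,\tag{5}$$
and $\langle\pi,u\rangle>0$ for such $u$.

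Let $J_0=\{j:\pi_j\le4/m\}$, and fix $J\subseteq J_0$. Extend vectors indexed by $J$ with zeros, and define
$$\mathcal B=\{y\in[-1,1]^J:G_{\delta\mathbf 1+y}\ge0\}.$$
This is a compact convex set containing $[-\delta,\delta]^J$.

*Step 2: A one-sided estimate.* Let the $y_j$, $j\in J$, be independent and uniform on $[-s_j,s_j]$, where $0<s_j\le1$. Put $\zeta=V(\delta\mathbf 1+y)/V(\delta\mathbf 1)$. Jensen's inequality, applied one coordinate at a time, gives $\mathbb E\zeta\ge1$.

By (5), $\zeta\le\exp(r\langle\pi,y\rangle/\delta)$. Hence
$$\mathbb E\zeta^2\le\exp\Big(2r^2\delta^{-2}\sum_{j\in J}\pi_j^2\Big)\le e^{8d}.$$
By the Cauchy–Schwarz inequality, $\Pr[y\in\mathcal B]\ge\Pr[\zeta>0]\ge e^{-8d}$.

*Step 3: A distribution on $\mathcal B$ with small mean.* For $\lambda\in\mathbb R_+^J$, let
$$\Gamma(\lambda)=\int_{\mathcal B}e^{\langle\lambda,\delta\mathbf 1-y\rangle}dy.$$
In Step 2, choose $s_j=1/\max\{1,\delta\lambda_j\}$. Then $\sum_j\lambda_j^2s_j^2\le m^2/d$, so Hoeffding's inequality gives
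$$\Pr[\langle\lambda,y\rangle>5m]\le e^{-25d/2}\le\tfrac12e^{-8d}.$$
Since $s_je^{\delta\lambda_j}\ge1$, it follows that
$$\Gamma(\lambda)\ge\tfrac12e^{-8d-5m}\prod_{j\in J}\big(2s_je^{\delta\lambda_j}\big)\ge2^{|J|}e^{-14m}.\tag{6}$$

Integration over $[-\delta,0]^J$ shows that $\Gamma(\lambda)\to\infty$ as $\|\lambda\|\to\infty$ in $\mathbb R_+^J$. Fix a minimizer $\lambda$, and let $b$ be the mean of the density
$$\varphi(y)=e^{\langle\lambda,\delta\mathbf 1-y\rangle}/\Gamma(\lambda),\qquad y\in\mathcal B.$$
The optimality conditions give $b_j\le\delta$ and $\lambda_j(\delta-b_j)=0$.

Every random vector on $\mathcal B$ with mean $b$ therefore satisfies $-\mathbb E\log\varphi=\log\Gamma(\lambda)$. By Gibbs' inequality, its differential entropy $\mathsf h$ is at most $\log\Gamma(\lambda)$. Equality holds for the density $\varphi$.

*Step 4: Symmetrization.* Let $Y,Y'$ be independent with density $\varphi$. Put $U=(Y+Y')/2$ and $U'=(Y-Y')/2$. Then $\mathsf h(U,U')=2\log\Gamma(\lambda)-|J|\log2$. Since $U$ lies in $\mathcal B$ and has mean $b$, we also have $\mathsf h(U)\le\log\Gamma(\lambda)$. By (6), $\mathsf h(U'\mid U)\ge-14m$.

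Given $U=z$, the vector $U'$ lies in $\mathcal B_z=\{y:z+y\in\mathcal B,\ z-y\in\mathcal B\}$. The volume of $\mathcal B_z$ is log-concave in $z$, so
$$-14m\le\mathbb E\log\operatorname{vol}\mathcal B_U\le\log\operatorname{vol}\mathcal B_b.$$
Finally, every $y\in\mathcal B_b$ lies in $[-1,1]^J$ and satisfies $|G_y|\le G_{\delta\mathbf 1+b}\le2\delta\sum_j\nu_j$. ∎

**Lemma 10.** *Let $\mathcal B\subseteq[-1,1]^s$ be an origin-symmetric convex body with volume at least $\beta^s$, where $0<\beta\le1$. Put $M=32\pi e/\beta^2$. Some point of $M\mathcal B\cap[-1,1]^s$ has more than $s/2$ coordinates in $\{-1,1\}$.*

*Proof.* For an index set $I$ with $|I|\le s/2$, consider the section $\mathcal B^I=\{y\in\mathcal B:y_I=0\}$, of dimension $r=s-|I|$. The central section is the largest of its parallel sections, so its volume is at least $\beta^s2^{-|I|}\ge(\beta^2/2)^r$.

By the Blaschke–Santaló inequality [19], the volumes of $\mathcal B^I$ and its polar have product at most $(2\pi e/r)^r$. Thus, for $g$ uniform on $[-1,1]^s$,
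$$\Pr\big[h_{\mathcal B^I}(g)\le2r/M\big]\le\Big(\frac{4\pi e}{M\beta^2}\Big)^r=8^{-r}.$$
Since $2^s8^{-s/2}<1$, some $g$ satisfies $h_{M\mathcal B^I}(g)>s$ for all such $I$.

Let $y$ maximize $\langle g,y\rangle$ over $M\mathcal B\cap[-1,1]^s$, and put $I=\{j:|y_j|=1\}$. The maximum is at most $s$. By convexity, it is unchanged when the inactive cube constraints are dropped, so it is at least $h_{M\mathcal B^I}(g)$. Hence $|I|>s/2$. ∎

**Proof of Theorem 1.** Let $(a^{j,Y},w^{j,Y})$ be a cut of $Q_j$ at $Y$. On $\mathbb R^{X^*}\times\mathbb R^2$, define the seminorm
$$\nu_j(z,s,t)=p_j\max\Big\{|t|,\ \max_{Y\subseteq E}\Big(a^{j,Y}|s|+\sum_{e\in X^*}w_e^{j,Y}|z_e|\Big)\Big\}.$$
By (2), $H_j(X,t)=\nu_j(\mathbf 1_{X^*\setminus X},1,t)$. Also, $\sum_jH_j\le F_P$.

Apply Lemma 9 with $d=|X^*|+2\le3K$ and
$$J=J_0\cap\{j:p_jQ_j(X^*)\le4v/m\}.$$
Then $|J|\ge m/2$. Let $\mathcal B_1$ be the set in Lemma 9, and let $\mathcal B_2$ be the set of $y\in[-1,1]^J$ satisfying (3). Both are compact, convex, and origin-symmetric. Their volumes are at least $e^{-28|J|}$ and $2^{|J|-1}\ge1$, respectively.

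The function $x\mapsto\operatorname{vol}(\mathcal B_1\cap(x+\mathcal B_2))$ is even and log-concave, so it is largest at zero. It is supported in $[-2,2]^J$ and has integral $\operatorname{vol}\mathcal B_1\operatorname{vol}\mathcal B_2$. Therefore
$$\operatorname{vol}(\mathcal B_1\cap\mathcal B_2)\ge(e^{-28}/4)^{|J|}.$$
Apply Lemma 10 to this intersection, and extend the resulting vector by zeros. It satisfies (1). After a change of sign if necessary, at least $m/8$ of its entries equal $-1$. So Step 2 of Algorithm 1 is possible.

Put $\eta=C\sqrt{K/m}$, as in (1). For large $C_0$, we have $\eta\le1/2$. Before normalization, Step 3 changes every $F_P(X,t)$ by a factor in $[1-\eta,1+\eta]$. Taking $t$ large shows that the new total weight lies in the same interval. After normalization, the factor is therefore in $[e^{-3\eta},e^{3\eta}]$.

Each round multiplies $m$ by at most $7/8$, and the last round starts with $m>C_0K/\epsilon^2$. The values of $\eta$ thus sum to at most $C\epsilon/\sqrt{C_0}$, which is at most $\epsilon/6$ for large $C_0$. The total factor lies in $[e^{-\epsilon/2},e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon]$. ∎

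**Proof of Theorem 3.** Take $P'$ from Theorem 1 with accuracy $\eta$, and use the reduced set $\mathfrak P_{\alpha,\Lambda}(P')$. Fix $X$ and write $F(t)=F_P(X,t)$. Linear programming duality gives
$$\Phi_A(X)=\min_{t\ge0}\big\{(\Lambda-\alpha)F(t)+\alpha F(0)-(\Lambda-1)t\big\},$$
$$\Phi_R(X)=\max_{t\ge0}\big\{\Lambda F(0)-(\Lambda-\alpha)F(t)+(1-\alpha)t\big\}.$$

Since $t\le F(t)$, the first expression in braces is at least $(1-\alpha)F(t)+\alpha F(0)$. For $\alpha\in\{0,1/\Lambda\}$, we have $\Lambda-\alpha\le(\Lambda+1)(1-\alpha)$. Replacing $P$ by $P'$ therefore changes that expression by relative error at most $(\Lambda+1)\eta$. Choose $\eta=\epsilon/(\Lambda+1)$.

Now let $\alpha=1/\Lambda$. Taking $t=0$ gives $\Phi_R(X)\ge F(0)/\Lambda\ge0$. A maximizing $t$ consequently satisfies $(\Lambda-1)F(t)\le\Lambda F(0)$, and so
$$\Lambda F(0)+(\Lambda-\alpha)F(t)\le(2\Lambda+1)F(0)\le3\Lambda^2\Phi_R(X).$$
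Hence $\Phi_R'\ge(1-3\Lambda^2\eta)\Phi_R$. Exchanging $P$ and $P'$, with accuracy $2\eta$, gives $\Phi_R\ge(1-6\Lambda^2\eta)\Phi_R'$. Choose $\eta=\epsilon/(12\Lambda^2)$. ∎

**Proof of Theorem 4(a).** Put $\gamma=\epsilon/6$ and $M=\lceil CK^2\gamma^{-K}\log(1/\gamma)\rceil$. Draw independent sets $R_1,\dots,R_M$ as in Lemma 7(a).

For each subset $R$ of $E$, fix a distribution $P_R\in\mathfrak P$ attaining $\Phi_A(R)$, and a cut $(a^R,w^R)$ of $\mathbb E_{P_R}[Q_\omega(\cdot)]$ at $R$. Call a pair $e$ *heavy for $R$* if $w_e^R>\gamma\Phi_A(R)/K$. At most $K/\gamma$ pairs are heavy for a given $R$.

A set $X'$ of at most $K$ pairs, each heavy for some sample, can be described by at most $K$ sample indices and positions in their lists of heavy pairs. There are at most $(1+MK/\gamma)^K$ descriptions.

Fix a description and condition on the samples it mentions. By Lemma 7(a), except with probability at most $\exp(-(M-K)\gamma^K/2)$, another sample $R$ satisfies
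$$X'\subseteq R,\qquad \Phi_A(R)\ge(1-2\gamma)\Phi_A(X').\tag{7}$$
For large $C$, a union bound gives an outcome in which every such $X'$ has a sample satisfying (7). Fix this outcome.

Given $X\in\mathcal X_K$, let $X'$ consist of its pairs that are heavy for some sample, and take $R$ as in (7). Since $w^R(X')=0$, we have $w^R(X)\le\gamma\Phi_A(R)$. Thus
$$\mathbb E_{P_R}[Q_\omega(X)]\ge(1-\gamma)\Phi_A(R)\ge(1-3\gamma)\Phi_A(X')\ge(1-\epsilon/2)\Phi_A(X).$$
Apply Theorem 1 with accuracy $\epsilon/2$ to each $P_{R_i}$. The resulting $M$ distributions form an $\epsilon$-reduction of size at most $CMK/\epsilon^2\le(C/\epsilon)^{K+3}$. ∎

**Proof of Theorem 5(a).** For each $X\in\mathcal X_K$, choose a distribution attaining $\Phi_R(X)$. Restricting $\mathfrak P$ to these distributions leaves $\Phi_R$ unchanged on $\mathcal X_K$. Apply Theorem 1 to each of them. ∎

# 5 Lower-Bound Instances

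In this section $k=1$, and we identify $E$ with $N$.

## 5.1 Risk-Neutral Attacker: Proof of Theorem 2

### 5.1.1 A Family of Sign Vectors

Let $m=2\lceil c_0K/\epsilon^2\rceil$ for a small absolute constant $c_0$. Consider a distribution $P'$ on $\{1,\dots,m\}$ with at most $m/2$ atoms, and put $u_j=p_j'-1/m$. Fix $m/2$ coordinates on which $u_j=-1/m$.

Let $\sigma$ be uniform on $\{-1,1\}^m$. The contribution of the other coordinates to $\langle u,\sigma\rangle$ is symmetric and independent of the fixed coordinates. For small $\epsilon$, the standard lower bound on binomial tails (see [16]) gives
$$\Pr[\langle u,\sigma\rangle>32\epsilon]\ge\tfrac12\Pr\Big[\sum_{j=1}^{m/2}\sigma_j>32\epsilon m\Big]\ge\mu:=c\,e^{-C\epsilon^2m}.$$

By the Sauer–Shelah lemma [18], halfspaces cut out at most $2^{(m+1)^2}$ subsets of $\{-1,1\}^m$. A sample of $\lceil(m+1)^2/\mu\rceil$ sign vectors misses a given subset of measure at least $\mu$ with probability at most $e^{-(m+1)^2}$. Hence there is a family $\Sigma$ of at most this many vectors such that
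$$\max_{\sigma\in\Sigma}\langle u,\sigma\rangle>32\epsilon\qquad\text{for every such }P'.\tag{8}$$

### 5.1.2 Instance Generation

Let $h$ be the largest multiple of 8 with $3h\le K$. A random $h$-subset of a $2h$-set meets a fixed $h$-subset in more than $3h/4$ elements with probability at most $e^{-h/8}$, by Hoeffding's inequality. Greedy selection therefore gives at least $e^{h/8}$ such subsets with pairwise intersections at most $3h/4$.

Both $\log m$ and $\log|\Sigma|$ are at most $Cc_0K+C\log(K/\epsilon)$. This is at most $h/8$ when $c_0$ is small and $K$ is a sufficiently large multiple of $\log(1/\epsilon)$.

Let $N$ be the union of disjoint blocks $N_1,N_2$ of size $2h$. From a family as above in each block, choose distinct sets $U_1,\dots,U_m\subset N_1$ and distinct sets $T_\sigma\subset N_2$ for $\sigma\in\Sigma$. The sets $U_j\cup T_\sigma$ have size $2h$ and pairwise intersections at most $7h/4$. Put $\mathcal Y=\{U_j\cup T_\sigma:\sigma_j=1\}$ and
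$$f(S)=\min\Big\{|S|,\ 2h,\ \min_{Y\in\mathcal Y}\big(|S\setminus Y|+15h/8\big)\Big\}.$$

To check submodularity, write each term as $|S\setminus Y|+b_Y$ with $Y\in\{\emptyset,N\}\cup\mathcal Y$. Let $Y,Y'$ attain the minimum for $S,S'$. If they are nested, use $Y\cup Y'$ for $S\cup S'$ and $Y\cap Y'$ for $S\cap S'$, together with
$$|(S\cup S')\setminus(Y\cup Y')|+|(S\cap S')\setminus(Y\cap Y')|\le|S\setminus Y|+|S'\setminus Y'|.$$
Otherwise, $Y,Y'$ are distinct members of $\mathcal Y$, and
$$f(S\cup S')+f(S\cap S')\le2h+|S\cap S'|\le\tfrac{15h}4+|S\setminus Y|+|S'\setminus Y'|=f(S)+f(S').$$
The function $f$ is also monotone, integer-valued, and between $0$ and $|S|$. It is therefore a matroid rank function.

Give the defender budget $n$ and objective $f$. Take $m$ equally likely scenarios. In scenario $j$, attacks fail exactly on $U_j$.

### 5.1.3 Error of a Small Reduction

The attack $X_\sigma=N\setminus T_\sigma$ has size $3h\le K$. In scenario $j$, it leaves exactly $U_j\cup T_\sigma$. This set has rank $15h/8$ if $\sigma_j=1$, and rank $2h$ otherwise. Thus
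$$Q_j(X_\sigma)=2h-\frac h{16}(1+\sigma_j).$$
Let $P'$ have at most $m/2$ atoms. Since $\sum_ju_j=0$, property (8) supplies $\sigma\in\Sigma$ with
$$|\Phi_N'(X_\sigma)-\Phi_N(X_\sigma)|=\frac h{16}\langle u,\sigma\rangle>2h\epsilon\ge\epsilon\,\Phi_N(X_\sigma).$$
Every $\epsilon$-reduction therefore has more than $m/2\ge c_0K/\epsilon^2$ scenarios. ∎

## 5.2 Robust Attacker: Proof of Theorem 4(b)

Let $n=\lfloor\theta K/(2\epsilon)\rfloor$, so that $n\ge\theta K/(4\epsilon)\ge2K$. Give the defender budget $n$ and objective $|S|$. Introduce one scenario for each $K$-subset $T$, with attacks failing exactly on $T$. For $|X|=K$,
$$Q_T(X)=n-K+|X\cap T|.$$

Richness gives $n-K+\theta K\le\Phi_A(X)\le n$. Since $\epsilon n\le\theta K/2$, a reduction must keep, for each such $X$, a scenario $T$ with $|X\cap T|\ge j:=\lceil\theta K/2\rceil$.

For fixed $T$, the fraction of $K$-subsets $X$ with this property is at most
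$$\binom Kj\Big(\frac Kn\Big)^j\le\Big(\frac{eK^2}{jn}\Big)^j\le\Big(\frac{22\epsilon}{\theta^2}\Big)^{\theta K/2}.$$
The size of the reduction is at least the reciprocal. ∎

## 5.3 Risk-Receptive Attacker: Proof of Theorem 5(b) and (c)

Let all attacks succeed, and give the defender budget 1. For each $K$-subset $T$, introduce a scenario with $f^T(S)=\min\{1,|S\cap T|\}$. On $\mathcal X_K$, the value $Q_T(X)$ is zero for $X=T$ and one otherwise.

For (b), richness gives $\Phi_R(T)\le1-\theta$. If scenario $T$ is discarded, then $\Phi_R'(T)=1>(1+\epsilon)(1-\theta)$. So every scenario must be kept.

For (c), put $s=\binom nK$ and $\eta=(1-1/\Lambda)/(s-1)$, so that $0<\eta\le1/\Lambda$. Give each scenario $T$ probability $\eta$. Give the remaining probability $1/\Lambda-\eta$ to an extra scenario with objective zero.

Under attack $T$, the scenarios of value zero have total probability $1/\Lambda$, so $\Phi_R(T)=0$. On the other hand, $\Phi_R(\emptyset)=\Lambda\eta>0$. If scenario $T$ is discarded, every remaining scenario gives the same value to the attacks $T$ and $\emptyset$. Then $\Phi_R'(T)=\Phi_R'(\emptyset)$, which contradicts Definition 2. ∎

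# 6 Conclusion

For risk-neutral $k$-SIP, the worst-case number of scenarios needed to preserve every attack value is $\Theta(K/\epsilon^2)$, for small $\epsilon$ and $K\ge C\log(1/\epsilon)$. With general ambiguity sets, a robust attacker can require exponentially many scenarios in $K$, but the number remains bounded independently of the ground set. For a risk-receptive attacker, no such bound exists.

The upper bounds use only property (2) of the value functions. They therefore also hold under other downward-closed constraints on the defender, such as the knapsack constraints of [2].

Two questions remain open. We have not determined the risk-neutral order when $K$ is small compared with $\log(1/\epsilon)$. Also, Algorithm 1 uses optimal attacks and a nonconstructive choice of weights, and we do not know whether a reduction of the same size can be found with polynomially many calls to the defender's problem.

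# References

[1] S. Park, M. Bansal. $k$-Submodular interdiction problems under distributional risk-receptiveness and robustness: Application to machine learning. arXiv:2406.13023 (2024).

[2] K. Tanınmış, M. Sinnl. A branch-and-cut algorithm for submodular interdiction games. arXiv:2103.15788 (2021).

[3] J. Dupačová, N. Gröwe-Kuska, W. Römisch. Scenario reduction in stochastic programming. *Math. Program.* (2003).

[4] U. Janjarassuk, J. Linderoth. Reformulation and sampling to solve a stochastic network interdiction problem. *Networks* (2008).

[5] A. Kleywegt, A. Shapiro, T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* (2002).

[6] A. Rafiey, Y. Yoshida. Sparsification of decomposable submodular functions. *AAAI* (2022).

[7] S. Khanna, A. Putterman, M. Sudan. Almost-tight bounds on preserving cuts in classes of submodular hypergraphs. *ICALP* (2024).

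[8] Z. Bao, D. Cai, X. Chen, Y. He, C. Zhang. Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777 (2026).

[9] A. Jambulapati, J. Lee, Y. Liu, A. Sidford. Sparsifying sums of norms. *FOCS* (2023).

[10] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. Preprint (2026).

[11] V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* (2000).

[12] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* (2017).

[13] R. Eldan, M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Struct. Algorithms* (2018).

[14] M. Dinitz, R. Krauthgamer. Fault-tolerant spanners: Better and simpler. *PODC* (2011).

[15] N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report (1986).

[16] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* (2015).

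[17] M.-F. Balcan, N. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.* (2018).

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).

[19] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press (2014).
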